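# A nearly sharp convergence threshold for the symmetric block coordinate descent method in low Tucker rank tensor completion

Claude

*Autonomous unpublished manuscript*

**Abstract**

The symmetric block coordinate descent (SBCD) method of Yu, Zhang, Chen and Qi completes a tensor by penalizing the truncated nuclear norms of its Tucker factors. Its convergence theorem assumes bounded iterates and concerns only accumulation points. It also relies on a convexity property that fails for every nontrivial truncation. In this article, we replace that property by a threshold condition on the singular value gaps of the iterates. Under this condition, the unmodified method has finite length and converges to a directional stationary point, with no boundedness assumption. The threshold is optimal up to a factor 1.0001. For every proximal parameter $\xi\ge1/2$, we construct a third-order instance and an initial point that exceed it by less than this factor and give bounded iterates with no stationary accumulation point. Finally, a doubling rule for $\xi$ yields convergence for all data and all initial points, without restarting or backtracking.

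**KEYWORDS**
block coordinate descent, extrapolation, tensor completion, truncated nuclear norm, Tucker rank

## 1 | INTRODUCTION

Color images, videos and medical scans are stored as tensors, and their entries are often only partly observed. Given the entries of $\overline{\mathcal X}\in\mathbb R^{n_1\times\cdots\times n_m}$ on a set $\Omega$, low Tucker rank completion asks for a solution of

$$\min_{\mathcal X}\ \sum_{i=1}^m\operatorname{rank}(X_{(i)})\quad\text{s.t.}\quad P_\Omega(\mathcal X)=P_\Omega(\overline{\mathcal X}).\tag{1}$$

Yu et al. [1] moved these ranks to the square factors of a Tucker decomposition [2] and relaxed them by the truncated nuclear norm [3]. With $\lambda,\mu>0$ and $\kappa=\mu\lambda$, their model minimizes

$$f(z)=\sum_{i=1}^m\Big(\mu\|V^{(i)}\|_{*,r_i}+\kappa\|W^{(i)}\|_{l_1}+\tfrac12\|W^{(i)}-V^{(i)}\|^2\Big)+\kappa\|\mathcal H\|_{l_1}+\ell\tag{2}$$

subject to $P_\Omega(\mathcal M)=P_\Omega(\overline{\mathcal X})$. Here $z$ collects all variables and $\ell=\frac12\|\mathcal H\times_1V^{(1)}\cdots\times_mV^{(m)}-\mathcal M\|^2$.

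They solve (2) by an SBCD method based on References 4 and 5, with extrapolation weights capped by means of the constant $\delta=0.9999$. Theorem 2 of Reference 1 states that if the iterates are bounded, then their accumulation points are stationary. The proximal parameter $\xi$ is required there to make $\mu\|V\|_{*,r_i}+\frac\xi2\|V\|^2$ convex. We shall see that no such $\xi$ exists when $0<r_i<n_i$.

General theories cover nonconvex regularizers at a price. Xu and Yin [6], Pock and Sabach [7], and Hien et al. [8] keep the inertia below one half or a smaller constant. For SBCD, this means taking $\xi$ at least of the order of the block Lipschitz constant $L$, whereas the experiments in Reference 1 use $\xi=1$. Yang [9] admits larger weights but recomputes a sweep whenever a descent test fails. Wen et al. [10] linearize the concave part of the regularizer, which changes the subproblem. Ochs [11] obtains local results by using prox-regularity.

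In this article, we attach to each factor update a number $\rho\le\min\{L+\xi+1,\ \mu/\gamma\}$, where $\gamma=\sigma_{r_i}-\sigma_{r_i+1}$ is the singular value gap of the new factor. We prove the following.

- If $\limsup(\rho-(1-\delta^2)L)<2\xi+1$ in every mode, then the whole sequence converges to a directional stationary point (Theorem 1). For the values $\mu=0.2$, $\xi=1$ used in Reference 1, gaps that are eventually at least $1/15$ suffice, however large $L$ is.
- If $\xi>0$ is doubled whenever $\rho>2\xi+1$, then the same conclusion holds for all data and all initial points (Theorem 2).
- For $\xi\ge1/2$, the coefficient $1-\delta^2$ cannot be replaced by any number larger than $2(1-\delta)$, even if one asks only for a stationary accumulation point (Theorem 3). In particular, the conclusion of Theorem 2 of Reference 1 can fail for $\xi=1$.

Our energy function follows Reference 4, and the passage from descent to finite length follows Reference 12. The use of rotating orbits is inspired by the heavy-ball cycles of Goujaud et al. [13]. The new points are the gap-dependent threshold, the doubling rule and the matching example.

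The rest of the article runs as follows. Section 2 fixes notation, and Section 3 measures the nonconvexity of the truncated nuclear norm. Section 4 contains the convergence results, Section 5 the example, and Section 6 some conclusions.

## 2 | PRELIMINARY KNOWLEDGE

We write $X_{(i)}$ for the mode-$i$ unfolding and $\times_i$ for the mode-$i$ product [2]. The Frobenius, spectral and nuclear norms are $\|\cdot\|$, $\|\cdot\|_2$ and $\|\cdot\|_*$. Entrywise soft thresholding at level $\tau$ is denoted by $T_\tau$. For $X\in\mathbb R^{n\times n}$, let

$$\|X\|_{*,r}=\sum_{j>r}\sigma_j(X),\qquad \gamma_r(X)=\sigma_r(X)-\sigma_{r+1}(X)\quad(0<r<n).$$

This is the truncation used by the algorithm of Reference 1.

We regard the unobserved entries of $\mathcal M$ as the free variables. Then $f$ is continuous and semialgebraic on a Euclidean space. A point $z$ is stationary if $0\in\partial f(z)$, where $\partial$ is the limiting subdifferential. It is directional stationary if all directional derivatives at $z$ are nonnegative, which is a stronger property.

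**Lemma 1** ([14]). *Let $Z=U\operatorname{Diag}(z_1,\dots,z_n)\tilde U^T$ be any singular value decomposition (SVD), and let $\tau>0$. Then*

$$S_\tau(Z)=U\operatorname{Diag}\big(z_1,\dots,z_r,(z_{r+1}-\tau)_+,\dots,(z_n-\tau)_+\big)\tilde U^T$$

*minimizes $\tau\|X\|_{*,r}+\frac12\|X-Z\|^2$.*

**Lemma 2** ([15]). *Let $\bar z$ be a stationary point of a continuous semialgebraic function $f$. There are $\vartheta\in[1/2,1)$ and $C>0$ such that $|f(z)-f(\bar z)|^\vartheta\le C\operatorname{dist}(0,\partial f(z))$ near $\bar z$.*

## 3 | RESTRICTED CONVEXITY OF THE TRUNCATED NUCLEAR NORM

Let $0<r<n$. Consider the diagonal matrix with $r-1$ entries equal to $2$, two entries $1+t$ and $1-t$, and zeros otherwise. For $|t|<1$, its truncated nuclear norm is $1-|t|$. No quadratic term removes this concave kink. The following substitute for convexity holds at outputs of $S_\tau$.

**Lemma 3.** *Let $0<r<n$, $D>0$, $Y=S_{\mu/D}(Z)$ and $G=D(Z-Y)$. Put $\rho_0=\|G\|_2/\gamma_r(Y)$, with $\rho_0=0$ if $G=0$. Then $\rho_0\le\min\{D,\mu/\gamma_r(Y)\}$. For every $X$, the defect*

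$$e=\mu\|Y\|_{*,r}+\langle G,X-Y\rangle-\mu\|X\|_{*,r}$$

*satisfies*

$$e\le\frac12\min\Big\{\rho_0,\frac{4\mu}{\gamma_r(X)}\Big\}\|X-Y\|^2,\qquad e\le2\mu\sqrt r\,\|X-Y\|,\tag{3}$$

*where a positive number divided by zero is $+\infty$.*

*Proof.* Let $\tau=\mu/D$ and $s=\min\{\tau,z_{r+1}\}$. Then $\|G\|_2=Ds\le\mu$ and $\gamma_r(Y)=z_r-z_{r+1}+s\ge s$. This gives the bound on $\rho_0$. If $s=0$, then $G=0$ and $\|Y\|_{*,r}=0$, so $e\le0$.

Assume $s>0$. In the singular bases of $Z$, the matrix $Z'=Y+G/\rho_0$ is diagonal. Its entries are $z_j$ for $j\le r$, and

$$(z_j-\tau)_++(D/\rho_0)\min\{\tau,z_j\}\quad\text{for }j>r.$$

The entry with index $r+1$ equals $z_r$, so the entries are nonincreasing. Hence $Y=S_{\mu/\rho_0}(Z')$, and $Y$ minimizes $\mu\|X\|_{*,r}+\frac{\rho_0}2\|X-Z'\|^2$ by Lemma 1. Expanding the squares gives $e\le\frac{\rho_0}2\|X-Y\|^2$.

Let $P_X=\sum_{j\le r}u_j\tilde u_j^T$ be formed from an SVD of $X$, and form $P_Y$ from the bases above. We have $\langle G,Y\rangle=\mu\|Y\|_{*,r}$ and $\|G/\mu+P_Y\|_2\le1$. Therefore

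$$e/\mu\le\|X\|_*-\langle P_Y,X\rangle-\|X\|_{*,r}=\langle P_X-P_Y,X\rangle=:a.$$

By Ky Fan's maximum principle, $\langle P_X-P_Y,Y\rangle\le0$. Thus $a\le\|P_X-P_Y\|\,\|X-Y\|$, which gives the last bound in (3).

The same principle applied to $X-\gamma_r(X)P_X$ gives

$$a\ge\gamma_r(X)\langle P_X-P_Y,P_X\rangle=\tfrac12\gamma_r(X)\|P_X-P_Y\|^2,$$

a form of the curvature lemma of Vu and Lei [16]. The two estimates for $a$ imply $a\le2\|X-Y\|^2/\gamma_r(X)$. ∎

## 4 | THE SBCD ALGORITHM

### 4.1 | Algorithm

At the $l$th update of the core or of a factor $x$, the extrapolated point is $\hat x=x+\omega d'$. Here $d'$ is the previous increment of that block. The weight is $\omega=0$ for $l=1$, and otherwise

$$\omega=\min\Big\{\frac{t_{l-1}-1}{t_l},\ \delta\sqrt{L'/L}\Big\},\qquad t_0=1,\quad t_l=\tfrac12\Big(1+\sqrt{1+4t_{l-1}^2}\Big).$$

The numbers $L$ and $L'$ are the present and previous step constants of the block.

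**Algorithm 1** (the SBCD method of Reference 1). Choose $\xi\ge0$, $\mathcal H$, the factors $V^{(i)}$ and a feasible $\mathcal M$. Put $W^{(i)}=T_\kappa(V^{(i)})$. In sweep $k=1,2,\dots$, perform Steps 1–3 for $i=1,\dots,m$, and then Step 4.

**Step 1.** With $L=1+\prod_j\|V^{(j)}\|_2^2$, set $\mathcal H\leftarrow T_{\kappa/L}\big(\hat{\mathcal H}-\nabla_{\mathcal H}\ell(\hat{\mathcal H})/L\big)$.

**Step 2.** Set $W^{(i)}\leftarrow T_\kappa(V^{(i)})$.

**Step 3.** Let $B$ be the mode-$i$ unfolding of $\mathcal H\times_{j\ne i}V^{(j)}$. With $L=L_i^k=1+\|B\|_2^2$ and $D=L+\xi+1$, set $V^{(i)}\leftarrow S_{\mu/D}(Z)$, where

$$Z=\big(L\hat V^{(i)}-(\hat V^{(i)}B-M_{(i)})B^T+W^{(i)}+\xi V^{(i)}\big)/D.$$

**Step 4.** Copy the entries of $\mathcal H\times_1V^{(1)}\cdots\times_mV^{(m)}$ on $\Omega^c$ into $\mathcal M$.

Let $z^k$ be the point after sweep $k$. For $0<r_i<n_i$, let $\rho_i^k$ be the minimum appearing in (3), with $X=V^{(i,k-1)}$ and $Y=V^{(i,k)}$. It is obtained from singular values that are already available, and

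$$\rho_i^k\le\min\Big\{L_i^k+\xi+1,\ \frac{\mu}{\gamma_{r_i}(V^{(i,k)})},\ \frac{4\mu}{\gamma_{r_i}(V^{(i,k-1)})}\Big\}.\tag{4}$$

For $r_i\in\{0,n_i\}$ the penalty is convex. Then $e\le0$, and we put $\rho_i^k=0$.

### 4.2 | Convergence analysis

Define the energy

$$\Phi=f+\frac{\delta^2}2\sum L\|d\|^2.$$

The sum runs over the core and the factors, and $L$, $d$ are the step constant and increment of the latest update of each block. Initially $\Phi=f(z^0)$.

**Lemma 4.** *An update with increment $d$ in Step 1, 2 or 4 lowers $\Phi$ by at least $\frac{1-\delta^2}2\|d\|^2$. An update in Step 3 lowers $\Phi$ by at least*

$$\tfrac12\big(2\xi+1+(1-\delta^2)L\big)\|d\|^2-e.\tag{5}$$

*Whenever $\Phi\le C$, all variables lie in a bounded set depending only on $C$, $\kappa$ and the dimensions, and*

$$1+\|B\|_2^2\le\bar L(C):=1+\big(C/\kappa+\sqrt{2C}\big)^{2m}.$$

*Proof.* Let $\varphi=\ell+\frac12\sum_i\|W^{(i)}-V^{(i)}\|^2$. In Step 3, put $Q=LI-BB^T$, so that $0\prec Q\preceq LI$. At the updated point, the definition of $Z$ gives

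$$G+\nabla_{V^{(i)}}\varphi=-(d-\omega d')Q-\xi d.\tag{6}$$

Since $\varphi$ is quadratic in $V^{(i)}$,

$$f_{\rm old}-f_{\rm new}=\langle(d-\omega d')Q,d\rangle+\tfrac12\|dB\|^2+(\xi+\tfrac12)\|d\|^2-e.$$

Moreover,

$$\omega\langle d'Q,d\rangle\le\tfrac12\langle dQ,d\rangle+\tfrac12\delta^2L'\|d'\|^2,\qquad\langle dQ,d\rangle+\|dB\|^2=L\|d\|^2.$$

This proves (5). In Step 1 the same computation applies with $Q=LI-\nabla^2_{\mathcal H}\ell$, with $e\le0$, and without the term $(\xi+\frac12)\|d\|^2$. Steps 2 and 4 minimize $1$-strongly convex functions exactly.

Finally, $\Phi\le C$ bounds $\|\mathcal H\|$ and $\|W^{(i)}\|$ by $C/\kappa$. It also bounds $\|V^{(i)}-W^{(i)}\|$ and $\sqrt{2\ell}$ by $\sqrt{2C}$. ∎

We can now state the main result.

**Theorem 1.** *Suppose that the sequence generated by Algorithm 1 satisfies*

$$\limsup_{k\to\infty}\big(\rho_i^k-(1-\delta^2)L_i^k\big)<2\xi+1,\qquad i=1,\dots,m.\tag{7}$$

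*Then $\sum_k\|z^k-z^{k-1}\|<\infty$, and $z^k$ converges to a directional stationary point of (2). Moreover, $\min_{j\le k}\operatorname{dist}(0,\partial f(z^j))=o(1/k)$.*

*Proof.* Let $\Delta_k^2$ be the sum of the squared increments in sweep $k$, and let $\Phi_k$ be the energy after it. By (3), (7) and Lemma 4, there is $c>0$ such that, for large $k$, every update lowers $\Phi$ by at least $c\|d\|^2$. Thus

$$\Phi_{k-1}-\Phi_k\ge c\Delta_k^2.\tag{8}$$

So the iterates and step constants are bounded, $\Phi_k$ decreases to a limit $f^*$, and $\Delta_k\to0$. Also $0\le\Phi_k-f(z^k)\le C\Delta_k^2$, where $C$ denotes constants independent of $k$.

By Lemma 3, the matrix $G_i^k$ of Step 3 is a subgradient of $\mu\|\cdot\|_{*,r_i}$ at $V^{(i,k)}$. Since $\nabla\varphi$ is Lipschitz on bounded sets, (6) gives

$$\|G_i^k+\nabla_{V^{(i)}}\varphi(z^k)\|\le C(\Delta_k+\Delta_{k-1}).$$

The optimality conditions of Step 2 and of the last core update give the same estimate for those blocks. The gradient in $\mathcal M$ vanishes after Step 4. Hence

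$$\operatorname{dist}(0,\partial f(z^k))\le C(\Delta_k+\Delta_{k-1}).\tag{9}$$

The accumulation points therefore form a compact set of stationary points on which $f=f^*$. Cover this set by finitely many neighborhoods from Lemma 2, and take the largest exponent $\vartheta$. For large $k$, using $\vartheta\ge1/2$, we obtain

$$(\Phi_k-f^*)^\vartheta\le|f(z^k)-f^*|^\vartheta+(C\Delta_k^2)^\vartheta\le C(\Delta_k+\Delta_{k-1}).$$

If $\Phi_k=f^*$ for some large $k$, then the sequence is eventually constant by (8). Otherwise put $u_k=(\Phi_k-f^*)^{1-\vartheta}$. Concavity and (8) give

$$\Delta_{k+1}^2\le C(u_k-u_{k+1})(\Delta_k+\Delta_{k-1}),$$

and so

$$\Delta_{k+1}\le\tfrac14(\Delta_k+\Delta_{k-1})+C(u_k-u_{k+1}).$$

Summing shows that $\sum_k\Delta_k<\infty$. Thus $z^k$ converges to some $z^*$. The left side of (9) is summable, which gives the $o(1/k)$ estimate.

Finally, $G_i^k\to-\nabla_{V^{(i)}}\varphi(z^*)$. The bound $e\le\frac D2\|X-Y\|^2$ holds for all $X$, with $D$ bounded. Pass to the limit in this bound and in the subgradient inequalities of the $l_1$ terms. We get $f(z)\ge f(z^*)-C\|z-z^*\|^2$ near $z^*$, so $z^*$ is directional stationary. ∎

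*Remark 1.* The convexity requirement of Reference 1 holds only if every $r_i\in\{0,n_i\}$. In that case (7) is automatic, so Theorem 1 contains Theorem 2 of Reference 1.

By (4), mode $i$ also satisfies (7) if eventually $\gamma_{r_i}(V^{(i,k)})\ge\mu/(2\xi+1)$, or if $\xi>\delta^2\limsup_kL_i^k$. The last condition is of the familiar type "inertia below one half" [7].

Condition (7) concerns the run. The next two results give conditions on the input alone.

**Corollary 1.** *Condition (7) holds in either of the following cases:*

*(i) $\xi>\delta^2\bar L(f(z^0))$;*

*(ii) $\gamma_{r_i}(V^{(i)})\ge4\mu/(2\xi+1)$ on the set $\{f\le f(z^0)\}$, for all $i$ with $0<r_i<n_i$.*

*Proof.* Suppose that $\Phi\le f(z^0)$ before a factor update. By (4) and Lemma 4, either hypothesis gives $\rho_i^k-(1-\delta^2)L_i^k\le2\xi+1-c$ for a fixed $c>0$. So the update does not increase $\Phi$, and the claim follows by induction. ∎

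**Corollary 2.** *Let $(r_1,\dots,r_m)$, with all $r_i\ge1$, be the Tucker rank of a solution of (1), and let $C>0$. There is $\varepsilon>0$ with the following property. If $\mu\le\varepsilon$, $\lambda\le\varepsilon\mu$ and $f(z^0)\le C\mu\lambda$, then (7) holds for every $\xi\ge0$. The limiting tensor has Tucker rank exactly $(r_1,\dots,r_m)$, and its error on $\Omega$ is at most $\sqrt{2C\mu\lambda}$.*

*Proof.* On $\{f\le C\mu\lambda\}$, the variables are bounded uniformly for $\varepsilon\le1$. Also $\|V^{(i)}\|_{*,r_i}\le C\lambda$ and $\ell\le C\mu\lambda$. As $\varepsilon\to0$, every accumulation point of these sets factorizes a feasible tensor $\mathcal X$ with

$$\operatorname{rank}X_{(i)}\le\operatorname{rank}V^{(i)}\le r_i.$$

Minimality in (1) forces equality. By compactness, for small $\varepsilon$ the gaps $\gamma_{r_i}(V^{(i)})$ and the values $\sigma_{r_i}(X_{(i)})$ have a fixed positive lower bound on these sets. So Corollary 1(ii) applies, and $f(z^*)\le C\mu\lambda$.

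For small $\varepsilon$, we have $\|\nabla_{V^{(i)}}\varphi(z^*)\|\le C'\sqrt{\mu\lambda}<\mu$. Hence $\|G_i^k\|_2<\mu$ for large $k$, which forces $\operatorname{rank}V^{(i,k)}\le r_i$. Together with the lower bound on $\sigma_{r_i}(X_{(i)})$, this proves the rank assertion. ∎

The hypothesis on $z^0$ describes a warm start. It holds near an exact factorization of the solution with $\operatorname{rank}V^{(i)}=r_i$, once $C$ is large enough.

### 4.3 | Improvement with an adaptive proximal parameter

Give each mode its own parameter $\xi_i$, initially equal to $\xi>0$. After Step 3, double $\xi_i$ if $\rho_i^k>2\xi_i+1$. The step just computed is kept, and the extrapolation rule is unchanged.

**Theorem 2.** *With this rule, the conclusions of Theorem 1 hold for all data, ranks, parameters $\lambda,\mu,\xi>0$ and initial points. Each $\xi_i$ is doubled at most $\max\{0,\lceil\log_2(\bar L(C_0)/\xi)\rceil\}$ times, where $C_0=f(z^0)+2\mu^2\sum_ir_i/\xi$.*

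*Proof.* An update that causes no doubling does not increase $\Phi$. By (3) and (5), an update that causes a doubling increases $\Phi$ by at most

$$2\mu\sqrt{r_i}\,\|d\|-\xi_i\|d\|^2\le\mu^2r_i/\xi_i.$$

These bounds form a geometric series. Hence $\Phi\le C_0$ and $L_i^k\le\bar L(C_0)$ throughout.

By (4), a doubling requires $\xi_i<L_i^k$, which gives the stated count. After the last doubling, the parameters are constant and $\rho_i^k\le2\xi_i+1$. The proof of Theorem 1 then applies with $\xi_i$ in place of $\xi$. ∎

## 5 | SHARPNESS OF THE THRESHOLD

**Theorem 3.** *Let $\xi\ge1/2$, $L>\max\{1,\xi/(2\delta-1)\}$ and $\varepsilon_0>0$. There are $\overline{\mathcal X}\in\mathbb R^{8\times8\times5}$, parameters $\lambda,\mu>0$ and an initial point with the following property. With all entries observed and $(r_1,r_2,r_3)=(6,6,5)$, Algorithm 1 generates a bounded sequence that has no stationary accumulation point. For all $i$ and $k$,*

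$$L_i^k=L,\qquad\rho_i^k\le2\xi+1+2(1-\delta)L+\varepsilon_0.$$

The thresholds $2\xi+1+2(1-\delta)L$ and $2\xi+1+(1-\delta^2)L$ have ratio less than $2/(1+\delta)<1.0001$. In terms of $L$ alone, $\xi>0.99980001L$ guarantees convergence, while every $\xi\in[1/2,\,0.9998L)$ admits failure.

We first reduce the algorithm to a recursion for $2\times2$ matrices. We then find rotating orbits of this recursion and show that the prescribed initialization reaches them asymptotically.

### 5.1 | A reduced iteration

Identify $A\in\mathbb R^{2\times2}$ with the pair $(\alpha,p)\in\mathbb C^2$ for which $Aw=\alpha w+p\bar w$. Then

$$A^T=(\bar\alpha,p),\qquad(\alpha_1,p_1)(\alpha_2,p_2)=(\alpha_1\alpha_2+p_1\bar p_2,\ \alpha_1p_2+p_1\bar\alpha_2).$$

When $|\alpha|>|p|$, the singular values of $A$ are $|\alpha|\pm|p|$. With $A_+=(\alpha,0)$ and $A_-=(0,p)$, define

$$\iota(A)=\begin{pmatrix}A_+&A_-\\A_-&A_+\end{pmatrix}\in\mathbb R^{4\times4}.$$

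This map preserves products and transposes. All diagonal entries of $\iota(A)$ equal $\frac12\operatorname{tr}A$, and $\iota(A)$ is orthogonally similar to $(\alpha,p)\oplus(\alpha,-p)$. If $p\neq0$ and $|\alpha|-|p|>\mu/D$, shrinking the two smallest singular values of $\iota(A)$ by $\mu/D$ therefore gives $\iota(\operatorname{sh}A)$, where

$$\operatorname{sh}(\alpha,p)=\Big(\alpha-\frac{\mu}{2D}\frac\alpha{|\alpha|},\ p+\frac\mu{2D}\frac p{|p|}\Big).$$

Let $\pi$ be a cyclic shift of $\{1,2,3,4\}$. For $F,E\in\mathbb R^{4\times4}$ and $t\in\mathbb R$, let $[F,t,E]$ be the tensor with the following entries, for $1\le s,l\le4$, and zeros elsewhere:

- $F_{sl}$ at $(s,l,1)$;
- $t$ at $(4+l,4+l,1+l)$;
- $E_{sl}$ at $(s,4+l,1+\pi(l))$.

Put $v=(L-1)^{1/6}$ and take

$$\overline{\mathcal X}=[bI,\ v^4+\kappa v^{-3},\ \nu I],\qquad\mathcal H=[hI,v,E],$$

$$V^{(1)}=\iota(A)\oplus vI_4,\qquad V^{(2)}=\iota(A')\oplus vI_4,\qquad V^{(3)}=c\oplus vI_4.$$

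Direct multiplication gives

$$\nabla_{\mathcal H}\ell=\Big[c\,\iota\big(A^T(hcAA'^T-bI)A'\big),\ -\kappa,\ v^2\iota(A)^T\big(v^2\iota(A)E-\nu I\big)\Big].\tag{10}$$

Suppose that $E=0$ in the current and previous cores, and that the following open conditions hold.

(a) We have $\|A\|_2,\|A'\|_2,|c|<\kappa<v$. In each matrix $B$, the submatrix formed by the rows other than the last four has spectral norm below $v^3$.

(b) Each argument of $\operatorname{sh}$ has $p\ne0$, $|\alpha|-|p|>\mu/D$ and spectral norm below $v$.

(c) In the argument of $T_{\kappa/L}$ in Step 1, the diagonal entries of the first block exceed $\kappa/L$. Its off-diagonal entries, and all entries of the third block, have modulus below $\kappa/L$.

Then every step constant equals $L$, and the leading blocks of the $W^{(i)}$ vanish. Each entry $v$ is fixed, because its partial derivative of $\ell$ is $-\kappa$. The third block of the residual contributes to no factor gradient, because $\pi$ has no fixed point. So the form above is preserved, with $E=0$.

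Write $A_{2k-1}=A$ and $A_{2k}=A'$ for the matrices after sweep $k$. Put $\chi(\beta)=\langle bI-\beta AA'^T,AA'^T\rangle$. With $\beta=hc$ denoting the current product, the updates become

$$A_j=\operatorname{sh}\Big(D^{-1}\big[\hat A_j(LI-\beta^2A_{j-1}^TA_{j-1})+\xi A_{j-2}+\beta bA_{j-1}\big]\Big),\tag{11}$$

$$h\leftarrow\hat h+\big(\tfrac12c\,\chi(\hat hc)-\kappa\big)/L,\qquad c\leftarrow\big(L\hat c+2h\,\chi(h\hat c)+\xi c\big)/D,\tag{12}$$

where $\hat A_j=A_{j-2}+\omega(A_{j-2}-A_{j-4})$. Their order in a sweep is $h,A,h,A',h,c$. The weights are zero at the first update of each block and positive afterwards. They equal $\delta$ after some sweep $k_1$.

The state $S$ consists of $(h,c,A,A')$ and their latest increments. The recursion commutes with the rotations $(\alpha,p)\mapsto(e^{\mathrm is}\alpha,e^{\mathrm it}p)$ applied to all matrices in the state. Indeed, these are left and right multiplications by plane rotations.

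### 5.2 | Rotating orbits

For a small $\epsilon>0$, set $\beta=\epsilon^{5/2}$, $\eta=\beta^2\epsilon^2$, $b=a/\beta$ and $\mu=2\epsilon u$. We seek solutions of (11) with $\omega=\delta$ of the form

$$A_j=\epsilon\big(e^{\mathrm ij\psi},\ (-1)^jq\,e^{\mathrm ij\theta}\big),\qquad\psi=\phi\theta.\tag{13}$$

Put $\Lambda(t)=(1+\delta)e^{-2\mathrm it}-\delta e^{-4\mathrm it}$. By symmetry it suffices to check $j=0$. Provided that $0<q<1$ and $0<u/q<D$, this amounts to

$$\begin{aligned}
D+u&=L\Lambda(\psi)+\xi e^{-2\mathrm i\psi}+ae^{-\mathrm i\psi}-\eta\big[(1+q^2)\Lambda(\psi)-2q^2\Lambda(\theta)e^{\mathrm i(\theta-\psi)}\big],\\
D-u/q&=L\Lambda(\theta)+\xi e^{-2\mathrm i\theta}-ae^{-\mathrm i\theta}-\eta\big[(1+q^2)\Lambda(\theta)-2\Lambda(\psi)e^{\mathrm i(\psi-\theta)}\big].
\end{aligned}$$

The imaginary parts vanish at $\theta=0$, so we divide them by $\theta$. Let $a_0=2\xi+2(1-\delta)L$. At $\theta=\eta=0$, the four real equations become

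$$a=a_0,\qquad\phi(a+a_0)=0,\qquad u=a-1,\qquad u/q=a+1.$$

Our hypotheses give $1<a_0<L+\xi$. So the solution has $0<q<1$ and $0<u/q<D$, and its Jacobian in $(a,\phi,u,q)$ is triangular and nonsingular. The implicit function theorem yields a smooth solution for small $(\theta,\eta)$.

Along (13), the value $\chi=\chi(\beta)$ is the same for every consecutive pair of matrices, and $\beta\chi=\epsilon^2(2a(1-q^2)+o(1))>0$. Define

$$c=\sqrt{2\beta\chi},\qquad h=\beta/c,\qquad\kappa=c\chi/2,\qquad\lambda=\kappa/\mu.$$

Then (12) leaves $h$ and $c$ constant. Moreover, $c\asymp\epsilon$, $h\asymp\epsilon^{3/2}$ and $\kappa\asymp\epsilon^{1/2}$. Thus (a) and (b) hold for small $\epsilon$ and $\theta$.

Let $S_\theta$ be the state of this orbit with $(A,A')=(A_{-1},A_0)$. The state $S_0$ is fixed for all weights. At $S_0$ and at its rotations, $AA'^T$ and $A^TA'$ are scalar matrices, so the first block of (10) is scalar. Choose $\nu>0$ so that, at $\theta=0$,

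$$2v^2\nu\|A\|_2<(1-\delta)\kappa.\tag{14}$$

Then (c) holds as well. Consequently, for small $\theta$, the reduction is valid in a fixed neighborhood of the set of rotations of $S_0$.

### 5.3 | Reaching the orbits from the prescribed initialization

Algorithm 1 starts with zero increments. We use the block $E$ to perturb its first factor update.

Fix a small $N\in\mathbb R^{2\times2}$. By (10), Step 1 acts on the third block as

$$E\leftarrow T_{\kappa/L}(J_A\hat E+C_A),\qquad J_A=I-v^4\iota(A)^T\iota(A)/L,\quad C_A=v^2\nu\,\iota(A)^T/L.$$

The matrix $J_A$ is invertible. Choose the initial block $E^0$ by

$$J_AE^0+C_A=\iota(N)+(\kappa/L)\operatorname{sign}\iota(N).$$

The first core update then gives $E=\iota(N)$. The following factor update is (11) for $j=1$, with $v^2\nu N^T-v^4A_{-1}NN^T$ added inside the square brackets.

As $\theta\to0$, $N\to0$ and the initial state tends to $S_0$, the next argument of $T_{\kappa/L}$ is

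$$-\omega(\kappa/L)\operatorname{sign}\iota(N)+(1+\omega)C_A+o(1).$$

The one after it is $C_A+o(1)$. By (14), both are thresholded to zero. From then on the reduction of Section 5.1 applies.

Let $\zeta$ collect $N$ and the deviations of the initial values $(h,c,A_{-1},A_0)$ from those of $S_0$. Let $R_\theta(\zeta)$ be the state after sweep $k_1$. This is a smooth map, and $R_0(0)=S_0$. Let $J$ be the derivative at $S_0$ of a sweep with $\theta=0$ and weights $\delta$. Denote by $E^s$ and $E^{cu}$ its spectral subspaces for eigenvalues of modulus $<1$ and $\ge1$, respectively.

**Lemma 5.** *For small $\epsilon$, the range of $R_0'(0)$ and $E^s$ together span the state space.*

*Proof.* Conjugation of all $2\times2$ matrices by $\operatorname{Diag}(1,-1)$ commutes with the recursion and fixes $S_0$. So the linearization splits into an even part and an odd part.

*Even part.* Here $A,A'$ are diagonal, and we take $N=0$. Near $S_0$, the function $f$ is a polynomial in these variables and $e=0$. Thus Lemma 4 gives (8) for every nearby state and all weights in $[0,\delta]$.

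Write a linearized state as $(z,d)$, where $d$ lists the increments. The second-order part of $\Phi$ is $\Phi_2=\frac12\langle Kz,z\rangle+\Psi(d)$, where $K$ is the Hessian of $f$ and $\Psi$ is positive definite. Taking second-order terms in (8), we see that each linearized sweep lowers $\Phi_2$, strictly unless all its increments vanish.

Suppose that $JS=tS$ with $|t|=1$ and $S\neq0$, and extend $\Phi_2$ as a Hermitian form. Then $\Phi_2$ is preserved, so all increments vanish, $t=1$ and $S=(z,0)$. The linearized optimality conditions give $Kz=0$. If $JS'=S'+S$, then $\Phi_2(JS')=\Phi_2(S')$. The increments from $S'$ would vanish, contradicting $z\neq0$.

So the only eigenvalue that can lie on the unit circle is $1$, and it is semisimple. Every backward orbit in $E^{cu}$ therefore tends to a fixed vector, at which $\Phi_2=0$. Hence $\Phi_2\le0$ on $E^{cu}$.

Let $\mathcal N$ be the sum of the eigenspaces of $K$ with nonpositive eigenvalues. Since $\Phi_2$ is positive definite on a subspace of codimension $\dim\mathcal N$, we get $\dim E^{cu}\le\dim\mathcal N$.

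For $0\ne z\in\mathcal N$, consider the linearized orbit starting from $(z,0)$. Either it is constant, or $\Phi_2$ eventually stays below a negative number. In neither case does it tend to zero. So $R_0'(0)$ is injective on $\mathcal N$, and its image meets $E^s$ only in $0$. The even part follows by counting dimensions.

*Odd part.* Use the phases in $A_j=\epsilon(e^{\mathrm ix_j},(-1)^jqe^{\mathrm iy_j})$ as coordinates. The linearized recursion depends on $\epsilon$ only through $\eta$, and it does so continuously. The spanning property is open, because the stable spectral subspace persists under small perturbations. So it suffices to treat $\eta=0$, where $a=a_0$. With $D_\pm=L+\xi\pm a>0$, the recursion is

$$\begin{aligned}
D_+(x_j-x_{j-2})-a(x_{j-1}-x_{j-2})&=\omega L(x_{j-2}-x_{j-4}),\\
D_-(y_j-y_{j-2})+a(y_{j-1}-y_{j-2})&=\omega L(y_{j-2}-y_{j-4}).
\end{aligned}\tag{15}$$

Owing to $N$, the values with indices $-1,0,1$ are arbitrary.

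For $\omega=\delta$, the characteristic polynomial of the first equation is

$$(t-1)\big[(t+1)(D_+t^2-\delta L)-at^2\big].$$

A root of the cubic factor with $|t|\ge1$ would satisfy $t\neq-1$ and $D_+-\delta Lt^{-2}=a/(1+t)$. The real part on the left exceeds $a$, while that on the right is at most $a/2$. So three roots are stable. The remaining direction, a constant sequence, is reachable.

Since $a=2(\delta L-D_-)$, the characteristic polynomial of the second equation is

$$(t-1)^2(D_-t^2+2\delta Lt+\delta L).$$

It has a root $t\in(-1,0)$. The reachable states form a hyperplane, because sweeps $2,\dots,k_1$ are invertible. It remains to show that the stable solution $y_j=t^j$ is not in this hyperplane.

Continue that solution backward from sweep $k_1$, and put $w_j=(-1)^jy_j$. Equation (15) reads

$$\omega L(w_{j-4}-w_{j-2})=D_-(w_{j-2}-w_j)+a(w_{j-1}+w_{j-2}).$$

For $j\ge3$ we have $\omega>0$. Backward induction then gives $w_l>w_{l+2}>0$ for all $l\ge-1$. For $j=2$ we have $\omega=0$, while the right side is positive. So this solution is not reachable, as required. ∎

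*Proof of Theorem 3.* Fix $\epsilon$ so small that Lemma 5 holds and $u/q<a_0+1+\varepsilon_0/2$ at $\theta=0$. Let $\mathcal R_\theta$ be the rotation by $(2\psi,2\theta)$. Let $\mathcal T_\theta$ be a sweep with weights $\delta$, followed by $\mathcal R_\theta^{-1}$. Then $\mathcal T_\theta(S_\theta)=S_\theta$ and $\mathcal T_0'(S_0)=J$.

We use the sequence-space argument for stable manifolds [17]. Choose $\varrho<1$ larger than the moduli of the stable eigenvalues of $J$. On sequences with norm $\sup_k\varrho^{-k}\|w_k\|$, consider the equations

$$S_\theta+w_0=R_\theta(\zeta),\qquad S_\theta+w_{k+1}=\mathcal T_\theta(S_\theta+w_k)\quad(k\ge0).$$

They define a $C^1$ map of $(\theta,\zeta,w)$ that vanishes at the origin.

Any equation $w_{k+1}-Jw_k=g_k$ can be solved in this space by summing forward on $E^s$ and backward on $E^{cu}$. The $E^s$ component of $w_0$ remains arbitrary. By Lemma 5, the derivative in $(\zeta,w)$ is therefore surjective, and its kernel is finite dimensional. The implicit function theorem gives solutions that tend to zero with $\theta$.

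Take a small $\theta\ne0$ and start Algorithm 1 from the corresponding point. Its state after sweep $k_1+k$ is $\mathcal R_\theta^k(S_\theta+w_k)$, with $w_k\to0$. All states stay close to the rotations of $S_0$. Thus the reduction is valid, the sequence is bounded, and $L_i^k=L$. We have $\rho_3^k=0$, and for $i=1,2$,

$$\rho_i^k\le\frac{\mu}{2|p|}\le a_0+1+\varepsilon_0.$$

Every accumulation point is a point of a rotated copy of (13). There $V^{(2)}$ is nonsingular with a positive gap, so $f$ is smooth in $V^{(2)}$. By (6), the leading block of its partial gradient is

$$-\iota\big((d-\delta d')Q+\xi d\big),\qquad Q=LI-\beta^2A^TA\succ0.$$

Here $d,d'$ are consecutive increments of $A'$ along (13), so $\|d\|=\|d'\|>0$. If this block vanished, then $d=\delta d'Q(Q+\xi I)^{-1}$, and hence $\|d\|<\|d'\|$. This contradiction shows that no accumulation point is stationary. ∎

*Remark 2.* The entries outside the three blocks may be declared missing and initialized to zero, without changing the iterates. The parameters $\lambda,\mu$ and the initial point in Theorem 3 are specially chosen. We do not claim that failure occurs for typical inputs.

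## 6 | CONCLUSIONS AND FUTURE WORK

We replaced the boundedness and convexity assumptions in the analysis of the SBCD method by the threshold condition (7), and obtained convergence of the whole sequence to a directional stationary point. For $\xi\ge1/2$, this threshold is optimal up to a factor 1.0001. Doubling the proximal parameter removes the condition altogether.

Two questions remain open. One is whether $1-\delta^2$ in (7) can be raised to $2(1-\delta)$. The other is whether the unmodified method can fail on a set of initial points of positive measure.
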